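\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
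\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\loss}{\widehat{\mathcal L}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\vect}{vec}

\title{One Hessian Suffices: A Short Proof of\\ Representation Ordering for Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Muon step depends on the matrix shape in which a parameter block is orthogonalized. Chang et al.\ (2026) quantify this dependence in a ReLU teacher--student model: under a Marchenko--Pastur profile, the relative one-step decrease of the squared error is proportional to $\beta(\gamma)\gamma^{1/4}$, where $\gamma$ is the aspect ratio and $\beta(\gamma)$ is the mean normalized singular value. Their proof first controls the empirical Hessian uniformly over a neighborhood of the teacher. We prove the same theorem in about a page, using only the Hessian at the teacher, the ordinary law of large numbers, and Cauchy--Schwarz. The argument extends to perturbations that change the activation masks. We also give short, separate proofs of their curvature-window theorem and their stochastic stationarity theorem.
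\end{abstract}

\section{Introduction}

Muon moves a weight matrix along the polar factor of its momentum~\citep{jordan,bernstein}. Reshaping does not commute with taking polar factors, so each way $T$ of arranging the $d$ entries of a block into a $p\times q$ matrix gives a different optimizer. \citet{muse} call this family Muse. Their main result on how its members differ, Theorem~3.5 of their paper, concerns one polar step of size $\eta$ that takes the error of a student network from $\bE_0$ to $\bE_1$. If $T(\bE_0)$ has a Marchenko--Pastur (MP) profile with entry scale $\sigma_0$ and aspect ratio $\gamma=p/q\le1$, then
\[
\frac{\|\bE_1\|_F^2-\|\bE_0\|_F^2}{\eta\|\bE_0\|_F^2}
\sim-\frac{2\beta(\gamma)\gamma^{1/4}}{\sigma_0d^{1/4}}
\]
as the numbers of classes and samples grow, followed by $d$.

The only proof we know is the original one, which passes through seven intermediate results~\citep[Appendices~E and~F]{muse}. It proves a uniform law of large numbers over half-spaces and combines it with a block Gershgorin bound, so that all Hessians near the teacher have spectra in a collapsing window. It then transfers this window to the polar step through nuclear-norm subdifferentials and an effective rank. We ask: \textbf{how much curvature information does the ordering theorem need?}

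It needs a single matrix. The theorem assumes that student and teacher activate the same units on the sample. The gradient of the loss is then exactly
\[
\vect\nabla\loss(\bE_0)=\bH(\mathbf 0)\vect\bE_0,
\]
where $\bH(\mathbf 0)$ is the Hessian \emph{at the teacher}. Its masks do not depend on $\bE_0$, so there is no supremum to control. After rescaling, it converges entrywise to the identity. The rescaled gradient therefore converges to $\bE_0$, and expanding one square finishes the proof.

We make three contributions.
\textit{(i)} \textbf{A direct proof of representation ordering.} Theorem~\ref{thm:main} is the full ordering theorem. Its entire proof is Appendices~\ref{app:polar} and~\ref{app:main}. It uses no uniform convergence, Gershgorin bound, curvature window, subdifferential, or effective rank.
\textit{(ii)} \textbf{Short proofs of the companion theorems.} The stationarity bound follows from one potential inequality, with smaller constants (Theorem~\ref{thm:stat}). The window theorem, although no longer needed for ordering, follows from one cone estimate (Theorem~\ref{thm:window}).
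\textit{(iii)} \textbf{Ordering when masks change.} The equal-mask hypothesis typically fails on large samples. The same argument allows it to be replaced by a deterministic small-angle condition (Proposition~\ref{prop:masks}).

\section{Representations and the Teacher--Student Model}

\subsection{Polar Directions of a Reshaped Block}

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\|\cdot\|_F$, $\|\cdot\|_{\op}$, $\|\cdot\|_*$ for the Frobenius, operator, and nuclear norms, and $\vect$ for row-major vectorization. A \emph{representation} is a linear Frobenius isometry $T:\R^{m\times n}\to\R^{p\times q}$ with $p\le q$ and $pq=mn=d$. This covers every reshaping used by \citet{muse}. If $T(\bZ)=\sum_js_j\bu_j\bv_j^\top$ is a compact SVD, the polar direction is
\[
\bD_T(\bZ):=T^{-1}\Bigl(\sum_j\bu_j\bv_j^\top\Bigr),\qquad \bD_T(\mathbf 0):=\mathbf 0 .
\]
It is unchanged when $\bZ$ is multiplied by a positive number.

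\subsection{Loss, Masks, and Curvature}

The teacher has a hidden matrix $\bW_\star\in\R^{m\times n}$ with rows $\bw_i^\top$ and an output matrix $\mathbf V_C\in\R^{C\times m}$. The inputs $\bx_1,\dots,\bx_N$ are independent $\mathcal N(\mathbf 0,\bI_n)$ vectors, and $\E_N$ denotes the average over them. A perturbation $\bE$ with rows $\be_i^\top$ has loss
\[
\loss(\bE):=\tfrac12\E_N\bigl\|\mathbf V_C\bigl[\relu((\bW_\star+\bE)\bx)-\relu(\bW_\star\bx)\bigr]\bigr\|_2^2 .
\]

\begin{assumption}\label{ass:rows}
The radius $r$ satisfies $0<r<\min_i\|\bw_i\|_2$. We set $\mathcal U_r:=\{\bE:\|\bE\|_F\le r\}$.
\end{assumption}

\begin{assumption}\label{ass:output}
Column $i$ of $\mathbf V_C$ is $\sqrt{\kappa_C}\,\by_i/\|\by_i\|_2$, where $\kappa_C>0$ and $\by_i=(y_{ia})_{a\le C}$ is a nonzero random vector depending on $C$. As $C\to\infty$ with $m$ fixed, the mean of $\|\by_i\|_2^2/C$ tends to some $b_i\in(0,\infty)$ and its variance tends to zero. For $i\ne k$ and a constant $K_{\mathrm{out}}$ independent of $C$,
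\[
\E[y_{ia}y_{ka}y_{ib}y_{kb}]=0\quad(a\ne b),\qquad
\sum_{a=1}^C\E[y_{ia}^2y_{ka}^2]\le K_{\mathrm{out}}C .
\]
\end{assumption}

These are Assumptions~3.1 and~3.2 of \citet{muse}, without their condition $\E[y_{ia}y_{ka}]=0$, which is not needed. Put $\boldsymbol\Gamma:=\mathbf V_C^\top\mathbf V_C/\kappa_C$, so that $\Gamma_{ii}=1$. The fixed-mask Hessian $\bH(\bE)$ is the $d\times d$ matrix with $n\times n$ blocks
\begin{equation}\label{eq:hessian}
\bH_{ik}(\bE):=\kappa_C\Gamma_{ik}\,
\E_N\bigl[\one_{\{(\bw_i+\be_i)^\top\bx>0\}}\one_{\{(\bw_k+\be_k)^\top\bx>0\}}\bx\bx^\top\bigr].
\end{equation}

\section{Alignment, Stationarity, and Dissipation}

\subsection{Alignment of an Inexact Polar Direction}

We need only the following standard fact about polar directions.

\begin{lemma}\label{lem:polar}
For all $\bY,\bZ\in\R^{m\times n}$, we have $\|\bD_T(\bZ)\|_F^2=\operatorname{rank}T(\bZ)\le p$ and
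\[
0\le\|T(\bY)\|_*-\langle\bY,\bD_T(\bZ)\rangle\le2\sqrt p\,\|\bY-\bZ\|_F .
\]
Moreover, $\bD_T(\bY)$ maximizes $\langle\bY,\mathbf B\rangle$ over $\|T(\mathbf B)\|_{\op}\le1$. The proof is in Appendix~\ref{app:polar}.
\end{lemma}

\begin{remark}
Taking $\bY=\bZ=\nabla f(\bX)$ and using the quadratic upper bound for a smooth function $f$ recovers the steepest-descent statement of \citet[Theorem~3.1]{muse}.
\end{remark}

\subsection{Stationarity from One Potential}

Let $f:\R^{m\times n}\to\R$, fix $\eta>0$ and $\alpha\in(0,1]$, and start from $\bX_1$ and $\bM_0=\mathbf 0$. Given estimates $\widehat\bG_t$ of $\bG_t:=\nabla f(\bX_t)$, the iteration is
\[
\bM_t=(1-a_t)\bM_{t-1}+a_t\widehat\bG_t,\qquad
\bX_{t+1}=\bX_t-\eta_t\bD_T(\bM_t),\qquad
a_t=\alpha t^{-1/2},\quad \eta_t=\eta t^{-3/4}.
\]

\begin{assumption}\label{ass:oracle}
We have $f\ge f^\star$, and $\nabla f$ is $L$-Lipschitz in the Frobenius norm. Given the history before $\widehat\bG_t$ is drawn, $\widehat\bG_t-\bG_t$ has mean zero and mean squared norm at most $\sigma^2$. Both $\E f(\bX_1)$ and $\E\|\bG_1\|_F^2$ are finite.
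\end{assumption}

\begin{theorem}\label{thm:stat}
Under Assumption~\ref{ass:oracle}, for every $K\ge1$,
\[
\frac1K\sum_{t=1}^K\E\|T(\bG_t)\|_*
\le\frac{\E f(\bX_1)-f^\star+(1-\alpha)^2\E\|\bG_1\|_F^2+\alpha^2\sigma^2+B(1+\ln K)}{\eta K^{1/4}},
\]
where $B:=\sqrt2(1+L^2)p\eta^2/\alpha+Lp\eta^2/2+\alpha^2\sigma^2$. The proof is in Appendix~\ref{app:stat}.
\end{theorem}

\begin{remark}
This implies Theorem~3.2 of \citet{muse}, which has the minimum over $t$ in place of the average, and the larger factor $2+2\sqrt2L^2$ in place of $\sqrt2(1+L^2)$.
\end{remark}

\subsection{Aspect-Ratio Ordering from One Hessian}

Consider a sequence of teacher--student models, representations $T$, and perturbations $\bE_0\in\mathcal U_r$, indexed by $d\to\infty$. The numbers $\sigma_0,\eta>0$ are fixed, while $\gamma=p/q$ may vary with $d$. Let $\beta(\gamma)$ be the mean of the MP singular-value law of ratio $\gamma$, normalized to have second moment one. In particular, $\beta(\gamma)\le1$.

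\begin{assumption}\label{ass:mp}
Along the sequence, $\beta(\gamma)$ is bounded away from zero, and
\[
\frac{\|T(\bE_0)\|_*}{\sigma_0p\sqrt q}-\beta(\gamma)\to0,\qquad
\frac{\|T(\bE_0)\|_F^2}{\sigma_0^2pq}\to1 .
\]
\end{assumption}

This is Assumption~3.3 of \citet{muse}, without weak convergence of the spectrum. Their hypothesis that the path $\tau\bE_0$ stays in one empirical ReLU cell is the event
\[
\mathcal A_N:=\bigl\{((\bW_\star+\tau\bE_0)\bx_t)_i\ne0\text{ for all }\tau\in[0,1],\ i\le m,\ t\le N\bigr\}.
\]
Set $\bE_1:=\bE_0-\eta\bD_T(\nabla\loss(\bE_0))$, and define
\[
\Delta:=\frac{\|T(\bE_1)\|_F^2-\|T(\bE_0)\|_F^2}{\eta\|T(\bE_0)\|_F^2},\qquad
R_d:=\frac{\|T(\bE_0)\|_*}{\|T(\bE_0)\|_F^2},\qquad
g_d:=\frac{\beta(\gamma)\gamma^{1/4}}{\sigma_0d^{1/4}}=\frac{\beta(\gamma)}{\sigma_0\sqrt q}.
\]

\begin{theorem}[Representation ordering]\label{thm:main}
Under Assumptions~\ref{ass:rows}, \ref{ass:output}, and~\ref{ass:mp}, we have $R_d/g_d\to1$. For every $\varepsilon>0$ and all sufficiently large $d$,
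\begin{equation}\label{eq:main}
\lim_{C,N\to\infty}\Prob\bigl(\mathcal A_N\cap\{|\Delta+2g_d|>\varepsilon g_d\}\bigr)=0 .
\end{equation}
The same holds with threshold $\varepsilon d^{-1/4}$. In particular, when the one-cell hypothesis holds,
\[
\lim_{d\to\infty}\lim_{C,N\to\infty}
\Prob\left(\Bigl|\Delta+\frac{2\beta(\gamma)\gamma^{1/4}}{\sigma_0d^{1/4}}\Bigr|>\varepsilon d^{-1/4}\right)=0 .
\]
\end{theorem}

\begin{remark}
This contains both Theorem~3.5 of \citet{muse} and the relative-error version in their Appendix~F. Their statement also restricts to a curvature-collapse event, which we do not need. That event has probability tending to one, so intersecting with it or conditioning on it leaves the limits unchanged.
\end{remark}

Let $\theta_d$ be the largest angle between a row of $\bW_\star$ and the corresponding row of $\bW_\star+\bE_0$. A Gaussian input gives those two rows opposite signs with probability $\theta_d/\pi$, so $\Prob(\mathcal A_N)\le(1-\theta_d/\pi)^N$. For a fixed $\bE_0$, the one-cell hypothesis thus survives $N\to\infty$ only if $\theta_d=0$. The direct argument removes this restriction.

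\begin{proposition}\label{prop:masks}
In the setting of Theorem~\ref{thm:main}, if $\theta_d\to0$, then \eqref{eq:main} holds without the event $\mathcal A_N$.
\end{proposition}

\begin{remark}
Since $\|\bE_0\|_F<\min_i\|\bw_i\|_2$, the angle $\theta_d$ is less than $\pi/2$, and $\sin\theta_d\le\max_i\|(\bE_0)_{i,:}\|_2/\|\bE_0\|_F$. It therefore suffices that the largest row carry a vanishing share of the squared error.
\end{remark}

\subsection{The Uniform Curvature Window}

None of the preceding results uses Theorem~3.3 of \citet{muse}, but it also has a short proof. With all extrema taken over $\bE\in\mathcal U_r$ and $i\le m$, define
\begin{align*}
\beta_1&:=\min\Bigl\{\lambda_{\min}(\bH_{ii}(\bE))-\sum_{k\ne i}\|\bH_{ik}(\bE)\|_{\op}\Bigr\},\\
\beta_2&:=\max\Bigl\{\lambda_{\max}(\bH_{ii}(\bE))+\sum_{k\ne i}\|\bH_{ik}(\bE)\|_{\op}\Bigr\},\\
\zeta_N&:=\max\bigl\|\E_N[\one_{\{(\bw_i+\be_i)^\top\bx>0\}}\bx\bx^\top]-\tfrac12\bI\bigr\|_{\op}.
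\end{align*}
The original definitions range over $\tau\bE$ with $\tau\in[0,1]$, which gives the same set of perturbations. When $\beta_1+\beta_2>0$, let $\rho:=(\beta_2-\beta_1)/(\beta_1+\beta_2)$.

\begin{theorem}\label{thm:window}
Fix $m,n$, and let Assumptions~\ref{ass:rows} and~\ref{ass:output} hold. As $C,N\to\infty$, we have $\Prob(\beta_1>0)\to1$ and $\rho\to0$ in probability. Moreover,
\[
\lim_{M\to\infty}\limsup_{C,N\to\infty}\Prob\bigl(\rho>M(\zeta_N+C^{-1/2})\bigr)=0 .
\]
\end{theorem}

Appendices~\ref{app:main}, \ref{app:masks}, and~\ref{app:window} prove Theorem~\ref{thm:main}, Proposition~\ref{prop:masks}, and Theorem~\ref{thm:window}, respectively.

\section{Discussion}

The network enters the ordering theorem through one property: a positive multiple of the gradient is close to the error in relative Frobenius norm. This property does not involve the representation, and checking it requires an average at a single parameter value. The representation enters afterwards, through the short side and the nuclear norm of $T(\bE_0)$. Uniform curvature collapse is a stronger property of the model, and the ordering does not depend on it.

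\section{Limitations}

As in the original theorem, the dissipation result concerns one exact polar step, with $C,N\to\infty$ before $d\to\infty$. It does not describe long trajectories, Newton--Schulz errors, or deep networks. All probabilities refer to the unconditioned Gaussian sample, as they do in the original proof. We make no claim about the law conditioned on $\mathcal A_N$ when that event is rare.

\appendix
\section*{\LARGE Appendix}

\section{Related Work}

\noindent$\blacktriangleright$ \textbf{Representation ordering.} The model and, up to the small improvements noted above, Theorems~\ref{thm:stat}, \ref{thm:main}, and~\ref{thm:window} are due to \citet{muse}. We keep their second-moment estimate for the output Gram matrix, their view of the gradient as nearly radial, and their expansion and MP evaluation of the energy change. The simplification is to obtain the radial gradient from the teacher's Hessian alone and pass it straight to Lemma~\ref{lem:polar}. \citet{dd} earlier used nuclear-to-Frobenius ratios to compare single spectral and Euclidean steps.

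\medskip
\noindent$\blacktriangleright$ \textbf{Polar alignment and momentum.} Versions of Lemma~\ref{lem:polar} appear in \citet[Lemma~3.1]{nagashima} and \citet[Appendix~C]{muse}. Analyses of normalized momentum often unroll the tracking error~\citep{cm,lihong,shulgin}, and the decaying schedules used here appear in \citet{hubler} and \citet{chang25}. Adding the squared tracking error to the objective is also an established device~\citep{co,karimireddy,fatkhullin}, applied to a Muon variant by \citet{demidovich}. Here it replaces the sequence lemma and the separate weighted error sum of \citet{muse}.

\medskip
\noindent$\blacktriangleright$ \textbf{Teacher--student curvature and uniform laws.} \citet{zhong} study the Hessian at and near the teacher, and \citet{dong} relate block-diagonal curvature to the number of classes. The Gaussian expectation bounded in Appendix~\ref{app:masks} was computed in closed form by \citet{tian}. Appendix~\ref{app:window} follows the outline of \citet{muse} and uses the classical bracketing idea~\citep[Theorem~19.4]{vdv}. Working with cones in place of their slabs removes the truncation, and working in operator norm removes the reduction to coordinates.

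\section{Proof of Lemma~\ref{lem:polar}}\label{app:polar}

\begin{proof}
The matrices $\bu_j\bv_j^\top$ in a compact SVD are orthonormal, which gives the norm identity. Write $T(\bY)=\sum_js_j\bu_j\bv_j^\top$. If $\|T(\mathbf B)\|_{\op}\le1$, then $\langle\bY,\mathbf B\rangle=\sum_js_j\bu_j^\top T(\mathbf B)\bv_j\le\|T(\bY)\|_*$, with equality at $\mathbf B=\bD_T(\bY)$. Using this maximality for $\bY$, then for $\bZ$, and then Cauchy--Schwarz,
\[
0\le\langle\bY,\bD_T(\bY)-\bD_T(\bZ)\rangle
\le\langle\bY-\bZ,\bD_T(\bY)-\bD_T(\bZ)\rangle
\le2\sqrt p\,\|\bY-\bZ\|_F .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

\begin{proof}
Let $\bS_t:=\bM_t-\bG_t$ and $\Phi_t:=\E[f(\bX_t)-f^\star+\|\bS_t\|_F^2]\ge0$. Fix $t$, and put $a:=a_{t+1}$ and $h:=\sqrt p\,\eta_t\ge\|\bX_{t+1}-\bX_t\|_F$. Smoothness, Lemma~\ref{lem:polar}, and $2h\|\bS_t\|_F\le a\|\bS_t\|_F^2+h^2/a$ give
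\[
f(\bX_{t+1})\le f(\bX_t)-\eta_t\|T(\bG_t)\|_*+a\|\bS_t\|_F^2+h^2/a+Lh^2/2 .
\]
Since $\bS_{t+1}=(1-a)(\bS_t+\bG_t-\bG_{t+1})+a(\widehat\bG_{t+1}-\bG_{t+1})$,
\begin{align*}
\E\|\bS_{t+1}\|_F^2
&\stackrel{(\circ)}{\le}\E\|(1-a)(\bS_t+\bG_t-\bG_{t+1})\|_F^2+a^2\sigma^2\\
&\stackrel{(\star)}{\le}(1-a)\E\|\bS_t\|_F^2+L^2h^2/a+a^2\sigma^2 .
\end{align*}
In $(\circ)$, the cross term vanishes because the noise is conditionally centered. Step $(\star)$ is the convexity bound $\|(1-a)\bS+\bY\|_F^2\le(1-a)\|\bS\|_F^2+\|\bY\|_F^2/a$, with $\|\bY\|_F\le Lh$.

Add the two estimates in expectation. The terms $a\E\|\bS_t\|_F^2$ cancel. Since $h^2/a\le\sqrt2p\eta^2/(\alpha t)$, $h^2\le p\eta^2/t$, and $a^2\le\alpha^2/t$, we obtain
\[
\Phi_{t+1}+\eta_t\E\|T(\bG_t)\|_*\le\Phi_t+B/t .
\]
Sum over $t\le K$, using $\eta_t\ge\eta K^{-3/4}$ and $\sum_{t\le K}1/t\le1+\ln K$. Finally, $\bS_1=\alpha(\widehat\bG_1-\bG_1)-(1-\alpha)\bG_1$ gives $\Phi_1\le\E f(\bX_1)-f^\star+\alpha^2\sigma^2+(1-\alpha)^2\E\|\bG_1\|_F^2$.
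\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Step 1: The rescaled Hessian at the teacher tends to the identity.}
Fix $d$. Assumption~\ref{ass:output} gives $\E(\by_i^\top\by_k)^2\le K_{\mathrm{out}}C$ for $i\ne k$, and $\|\by_i\|_2^2/C\to b_i>0$ in probability by Chebyshev's inequality. Hence, as $C\to\infty$,
\begin{equation}\label{eq:gram}
\sqrt C\,\Gamma_{ik}=\frac{\by_i^\top\by_k/\sqrt C}{\|\by_i\|_2\|\by_k\|_2/C}
\quad\text{is bounded in probability for }i\ne k .
\end{equation}
The symmetry $\bx\mapsto-\bx$ gives
\begin{equation}\label{eq:half}
\E[\one_{\{\bu^\top\bx>0\}}\bx\bx^\top]=\tfrac12\bI\qquad(\bu\ne\mathbf 0).
\end{equation}
At $\bE=\mathbf 0$, each of the $m^2$ averages in \eqref{eq:hessian} converges to its mean by the law of large numbers. The off-diagonal blocks of $2\bH(\mathbf 0)/\kappa_C$ thus tend to zero by \eqref{eq:gram}, and the diagonal blocks tend to $\bI$ by \eqref{eq:half}. That is,
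\[
\omega:=\|2\bH(\mathbf 0)/\kappa_C-\bI\|_{\op}\to0\quad\text{in probability as }C,N\to\infty .
\]

\medskip\noindent\textbf{Step 2: Expand the square.}
On $\mathcal A_N$, every preactivation at $\bE_0$ is nonzero and has the teacher's sign. For $\bE$ near $\bE_0$, the $i$th ReLU difference in the loss is therefore $\one_{\{\bw_i^\top\bx>0\}}\be_i^\top\bx$ on the sample, and $\loss(\bE)=\frac12(\vect\bE)^\top\bH(\mathbf 0)\vect\bE$. Thus $\bZ:=2\nabla\loss(\bE_0)/\kappa_C$ satisfies
\begin{equation}\label{eq:radial}
\|\bZ-\bE_0\|_F\le\omega\|\bE_0\|_F .
\end{equation}
Since $\bE_1=\bE_0-\eta\bD_T(\bZ)$ and $T$ is an isometry,
\[
\Delta+2R_d=\frac{2\bigl(\|T(\bE_0)\|_*-\langle\bE_0,\bD_T(\bZ)\rangle\bigr)+\eta\|\bD_T(\bZ)\|_F^2}{\|\bE_0\|_F^2}.
\]
With $\ell_d:=\sqrt p/\|\bE_0\|_F$, Lemma~\ref{lem:polar} and \eqref{eq:radial} give
\begin{equation}\label{eq:step}
0\le\Delta+2R_d\le4\omega\ell_d+\eta\ell_d^2 .
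\end{equation}

\medskip\noindent\textbf{Step 3: Insert the two spectral moments.}
By Assumption~\ref{ass:mp}, as $d\to\infty$,
\[
R_d\sim\frac{\beta(\gamma)\sigma_0p\sqrt q}{\sigma_0^2pq}=g_d,\qquad
\ell_d\sim\frac1{\sigma_0\sqrt q}=\frac{g_d}{\beta(\gamma)} .
\]
The first relation is the first claim. The second gives $\ell_d\le cg_d$ for large $d$, where $c:=2/\inf_d\beta(\gamma)$. By \eqref{eq:step},
\begin{equation}\label{eq:final}
|\Delta/g_d+2|\le4c\,\omega+\eta c^2g_d+2|R_d/g_d-1| .
\end{equation}
The last two terms are deterministic and independent of $C,N$. They tend to zero because $g_d\le d^{-1/4}/\sigma_0$ and $R_d\sim g_d$. Once their sum is below $\varepsilon/2$, the probability in \eqref{eq:main} is at most $\Prob(\omega>\varepsilon/(8c))$, which tends to zero by Step~1. Replacing $\varepsilon$ by $\sigma_0\varepsilon$ gives the version with threshold $\varepsilon d^{-1/4}$.
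\end{proof}

\section{Proof of Proposition~\ref{prop:masks}}\label{app:masks}

\begin{proof}
Fix $d$, let $\be_i^\top$ be the rows of $\bE_0$, and put $\bu_i:=\bw_i+\be_i\ne\mathbf 0$. Almost surely, $\loss$ is differentiable at $\bE_0$. Row $i$ of $\bZ=2\nabla\loss(\bE_0)/\kappa_C$, written as a column, is
\[
2\sum_k\Gamma_{ik}\E_N\bigl[\one_{\{\bu_i^\top\bx>0\}}\bigl(\relu(\bu_k^\top\bx)-\relu(\bw_k^\top\bx)\bigr)\bx\bigr].
\]
By the law of large numbers, \eqref{eq:gram}, and \eqref{eq:half}, it converges in probability to
\[
2\E\bigl[\one_{\{\bu_i^\top\bx>0\}}\bigl(\bu_i^\top\bx-\relu(\bw_i^\top\bx)\bigr)\bx\bigr]=\be_i+\boldsymbol\delta_i,\qquad
\boldsymbol\delta_i:=2\E\bigl[\one_{\{\bw_i^\top\bx<0<\bu_i^\top\bx\}}(\bw_i^\top\bx)\bx\bigr].
\]
The angle between $\bu_i$ and $\bw_i$ is less than $\pi/2$. If it is zero, then $\boldsymbol\delta_i=\mathbf 0$. Otherwise, we may replace $\bx$ in $\boldsymbol\delta_i$ by its projection $\mathbf z$ onto their plane, because the orthogonal component is independent and centered. The indicator then describes a sector of angle at most $\theta_d$. This event has probability at most $\theta_d/(2\pi)$ and is independent of $\|\mathbf z\|_2$. On it, $|\bw_i^\top\mathbf z|\le\be_i^\top\mathbf z\le\|\be_i\|_2\|\mathbf z\|_2$. As $\E\|\mathbf z\|_2^2=2$, we get $\|\boldsymbol\delta_i\|_2\le(2\theta_d/\pi)\|\be_i\|_2$.

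Now redefine $\omega:=\|\bZ-\bE_0\|_F/\|\bE_0\|_F$. As $C,N\to\infty$, it converges in probability to a constant at most $\theta_d$. The derivation of \eqref{eq:final} used $\mathcal A_N$ only to obtain \eqref{eq:radial}, which now holds by definition. The claim follows from \eqref{eq:final} once $d$ is also large enough that $\theta_d<\varepsilon/(8c)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

\begin{proof}
Fix $h>0$ and a finite $h$-net $\mathcal V$ of the unit sphere in $\R^n$. If $\|\bu-\bv\|_2\le h$, the indicators of $\bu^\top\bx>0$ and $\bv^\top\bx>0$ agree outside the cone $\{|\bv^\top\bx|\le h\|\bx\|_2\}$. Each $\bw_i+\be_i$ is nonzero and can be normalized, so
\[
\zeta_N\le\max_{\bv\in\mathcal V}\Bigl\{
\bigl\|\E_N[\one_{\{\bv^\top\bx>0\}}\bx\bx^\top]-\tfrac12\bI\bigr\|_{\op}
+\E_N\bigl[\|\bx\|_2^2\one_{\{|\bv^\top\bx|\le h\|\bx\|_2\}}\bigr]\Bigr\}.
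\]
By the law of large numbers, \eqref{eq:half}, and rotation invariance, the right side converges almost surely to $\E[\|\bx\|_2^2\one_{\{|\bv^\top\bx|\le h\|\bx\|_2\}}]$, for any fixed unit vector $\bv$. This tends to zero with $h$ by dominated convergence. Hence $\zeta_N\to0$ almost surely.

Put $\epsilon_C:=\sum_{i\ne k}|\Gamma_{ik}|$ and $\delta:=\zeta_N+\epsilon_C$. By \eqref{eq:gram}, $\delta\to0$ in probability, so we may work on the event $\delta\le1/4$. Every diagonal block of $\bH(\bE)/\kappa_C$ has spectrum within $\zeta_N$ of $1/2$. Dropping one indicator shows that the average in \eqref{eq:hessian} lies between $\mathbf 0$ and $(1/2+\zeta_N)\bI\preceq\bI$, so $\|\bH_{ik}(\bE)\|_{\op}\le\kappa_C|\Gamma_{ik}|$. Both $\beta_1/\kappa_C$ and $\beta_2/\kappa_C$ therefore lie within $\delta$ of $1/2$, and
\[
\beta_1\ge\frac{\kappa_C}4>0,\qquad
0\le\rho\le\frac{2\delta}{1-2\delta}\le4\delta\le4\bigl(1+\sqrt C\epsilon_C\bigr)\bigl(\zeta_N+C^{-1/2}\bigr).
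\]
Since $\delta\to0$ in probability and $\sqrt C\epsilon_C$ is bounded in probability, all three claims follow.
\end{proof}

\end{document}
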